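# Secret Sharing in the $p$-Spin Glass via Configurational Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-energy model can share a secret, but it needs interactions of every order. We prove that three-body interactions suffice, and we find exactly how long the secret can be. Our setting is the pure Ising $p$-spin glass with any $p\ge3$, strictly between its static and dynamical transition temperatures. One equilibrium configuration is cut into finitely many macroscopic shares, none of which belongs to every qualified group. The secret may be any function of the configuration and the couplings, no messages are exchanged, and errors must vanish in the thermodynamic limit. If every qualified group holds more than a critical fraction of the spins, the optimal secret length is the configurational entropy that remains when the largest forbidden group is pinned. If some qualified group holds less, no extensive secret exists. In particular, configurational entropy is the Gács–Körner common information of large subsystems. The scheme can approach the optimal share size as $p\to\infty$. No extensive secret exists at sufficiently high temperature, or anywhere above the critical temperature of the Sherrington–Kirkpatrick model.

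---

A secret kept in one place can be lost or stolen in one stroke. Secret sharing protects against both events [1,2]. A $(k,n)$ threshold scheme hands out $n$ shares so that any $k$ of them determine the secret, while any $k-1$ say nothing about it. The information must be present in every large group and absent from every small one.

Ngampruetikorn and Schwab observed that thermal equilibrium can arrange this by itself [3]. In the random-energy model (REM) [4], one block of spins serves as the secret and the other blocks as shares, and both requirements hold to leading order in the number of spins $N$. The REM, however, has $2^N$ independent parameters. With few-body interactions, a spin keeps fluctuating even when all the others are known, so a block cannot be read off from the rest. Can such a system share a secret at all? If it can, what is the secret, and how long is it?

The natural candidate is the $p$-spin glass, the basic mean-field model of the glass transition [5]. Replica theory predicts that, between two transition temperatures, its Gibbs measure splits into exponentially many metastable states. The logarithm of their number is the configurational entropy [6,7]. Cammarota and Biroli predicted that pinning spins lowers this entropy to zero at a critical fraction [8]. Cluster decompositions have been constructed rigorously for large $p$ [9–11]. A decomposition alone does not answer our question. One must also show that a subsystem identifies its cluster, and that no other function of the spins is a better secret.

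In this Letter, we determine the secret-sharing capacity throughout this temperature range, for every $p\ge3$. It equals the configurational entropy of the pinned glass. This identifies configurational entropy with common information in the sense of Gács and Körner [12], a quantity whose definition involves no choice of clusters or dynamics. Unlike schemes that combine correlated randomness with public discussion (see, e.g., Ref. [13]), ours uses no messages. The upper bound follows the Maxwell construction of coding theory [14], and is motivated by the link between glassy states and reconstruction on trees [15]. Our model has no tree structure, and the secret may depend on the couplings in an arbitrary way. The main step is a cavity argument that overcomes both difficulties.

The model consists of spins $\sigma\in\{\pm1\}^N$ with Gibbs measure

$$
G(\sigma)=\frac{e^{H(\sigma)}}{Z},\qquad H(\sigma)=\gamma\sum_{|e|=p}J_e\,\chi_e(\sigma),\qquad \gamma^2=\frac{\beta^2p!}{N^{p-1}}. \tag{1}
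$$

Here $e$ runs over sets of $p$ sites, $\chi_e(\sigma)=\prod_{i\in e}\sigma_i$, and the $J_e$ are independent standard Gaussians. The covariance of $H$ is $N\xi(R)+O(1)$, where $\xi(r)=\beta^2r^p$ and $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$ is the overlap.

We write $\sigma_A$ for the spins in a set $A$, and $S$ for entropy in nats. Probabilities include the average over $J$, and *whp* means with probability tending to one. A *replica* of $\sigma$ given some information is a conditionally independent copy of it. Sets of sites may depend on $N$ but not on $J$ or $\sigma$.

Our results involve a few functions of one variable. For $r\in[0,1]$, let $Y=\xi'(r)+z\sqrt{\xi'(r)}$ with $z$ standard Gaussian, and put

$$
\phi(r)=\mathbb E\tanh^2Y,\qquad \eta(r)=\mathbb E\ln(1+e^{-2Y}). \tag{2}
$$

These are the mean squared magnetization and the conditional entropy of one spin observed through Gaussian noise. The first increases with $r$ and the second decreases. For a pinned fraction $t\in[0,1]$, define

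$$
s_t(r)=(1-t)\eta(r)-\tfrac12\big[\xi(1)-\xi(r)-(1-r)\xi'(r)\big]. \tag{3}
$$

Let $q_-(t)$ and $q_+(t)$ be the smallest and largest solutions in $[0,1]$ of

$$
q=t+(1-t)\phi(q). \tag{4}
$$

For $p\ge3$, the dynamical and static transition points are given by the usual formulas, which we take as definitions:

$$
\beta_d=\inf\{\beta:\phi(r)\ge r\text{ for some }r\in(0,1]\},\qquad \beta_c=\sup\{\beta:\max_r s_0(r)=s_0(0)\}. \tag{5}
$$

The configurational entropy per spin is

$$
\Sigma(t)=\max_r s_t(r)-s_t^+,\qquad s_t^+=s_t(q_+(t)). \tag{6}
$$

We show below that $\beta_d<\beta_c$. Between these points, $\Sigma$ decreases strictly from a positive value to zero at a fraction $v_*\in(0,1)$, and stays zero afterwards.

To turn the model into a scheme, we divide the sites into $n$ shares with fixed positive limiting fractions of $N$. We specify a nonempty family of *qualified* groups of shares and a nonempty family of *forbidden* groups. No forbidden group contains a qualified one. We assume that **no share belongs to every qualified group**, which for a threshold scheme means $k<n$. Let $a$ be the smallest fraction of spins held by a qualified group, and $b$ the largest fraction held by a forbidden one. Both are less than one.

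A *label* is a function $K(\sigma,J)$ with $e^{O(N)}$ possible values. We allow independent public randomness and count it as part of $J$. A label is *recoverable from* $A$ if it equals some function of $(\sigma_A,J)$ whp. A rate $\kappa$ is *achievable* if there is a label with $\lceil e^{N\kappa}\rceil$ values that meets two requirements.

- *Correctness:* $K$ is recoverable from every qualified group.
- *Secrecy:* for every forbidden group $B$, the law of $(K,\sigma_B,J)$ is within $o(1)$, in total variation, of the law in which $K$ is uniform and independent of $(\sigma_B,J)$.

The *capacity* $C$ is the supremum of achievable rates. Public randomness does not affect it, since we can fix its best value for each realization of the couplings.

**Theorem 1.** *Let $p\ge3$ and $\beta_d<\beta<\beta_c$. Then $C=\Sigma(b)$ if $a>v_*$, and $C=0$ if $a<v_*$.*

The secret comes from an essentially unique source. Call a label *common* if it is recoverable from each of a fixed number of sets $A_1,\dots,A_L$ with empty intersection. Call it *common given $T$* if it is recoverable from each of $A_1\cup T,\dots,A_L\cup T$ for such sets.

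**Theorem 2.** *Let $p\ge3$ and $\beta_d<\beta<\beta_c$. There is a label $K_*$ with the following properties.*

1. *It is recoverable from $A$ whenever $\lim|A|/N>v_*$.*
2. *$S(K_*\mid\sigma_B,J)/N\to\Sigma(b)$ whenever $|B|/N\to b<1$.*
3. *Every common label $K$ satisfies $S(K\mid K_*,J)=o(N)$.*

*In particular, the largest entropy of a common label is $N\Sigma(0)+o(N)$.*

**Theorem 3.** *Let $p\ge2$, and suppose $(1-r)\xi''(r)<1$ on $[0,1]$. Then $C=0$. This covers $\beta^2<2/p$ for $p\ge3$, and the whole high-temperature phase $\beta^2<1/2$ for $p=2$.*

We begin the proofs with the solutions of Eq. (4). That equation reads $\tau(q)=t$, where $\tau=(r-\phi)/(1-\phi)$. The identity $\eta'=-\xi''(1-\phi)/2$ for Gaussian channels [16] gives

$$
\partial_rs_t(r)=\tfrac12\xi''(r)\,[1-\phi(r)]\,[t-\tau(r)]. \tag{7}
$$

In particular, $s_0(r)-s_0(0)=\frac12\int_0^r\xi''(x)[\phi(x)-x]\,dx$. Since $\phi$ increases strictly with $\beta$, this is negative for all $r>0$ when $\beta<\beta_c$. At $\beta_d$ we have $\phi(x)\le x$ everywhere, and $\phi(x)=O(x^2)$ near zero. The integral therefore remains negative slightly above $\beta_d$, which shows that $\beta_d<\beta_c$.

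**Lemma 1.** *Let $p\ge3$ and $\beta>\beta_d$. There are $0<r_1<r_2<1$ such that $\tau'>0$ on $[0,r_1)\cup(r_2,1]$ and $\tau'<0$ on $(r_1,r_2)$. Moreover, $\tau(r_2)<0$.*

*Proof.* Put $x=\xi'(r)$, allowing all $r>0$. A Gaussian change of measure and the Fourier transform of $\operatorname{sech}$ give

$$
1-\phi(r)=M(x):=e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt x\,z)=\int_0^\infty e^{-x(1+\omega^2)/2}\operatorname{sech}\frac{\pi\omega}2\,d\omega .
$$

Let $\alpha=1/(p-1)\le1/2$. Then $\phi'(r)$ is a constant multiple of $-x^{1-\alpha}M'(x)$. Also, $x^{\alpha-1}$ is a multiple of the Laplace transform of $\zeta^{-\alpha}$. Substituting $\zeta=(1+\omega^2)/2$, we see that $\phi'(r)$ takes a given positive value exactly when

$$
\int_0^\infty e^{-x\zeta}\zeta^{-\alpha}\,[w(\zeta)-c]\,d\zeta=0
$$

for a corresponding $c>0$. Here $w=0$ for $\zeta<1/2$, and $w=\zeta^{1+\alpha}\omega^{-1}\operatorname{sech}(\pi\omega/2)$ for $\zeta>1/2$. On the latter range,

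$$
\frac{d\ln w}{d\omega}\le\frac{2\omega^2-1}{\omega(1+\omega^2)}-\frac\pi2\tanh\frac{\pi\omega}2<0 .
$$

Indeed, the first term is nonpositive if $\omega^2\le1/2$. Otherwise it is below one, while the subtracted term exceeds one.

Thus $w-c$ changes sign at most twice. A Laplace transform has no more real zeros than its integrand has sign changes [17], so $\phi'$ takes each positive value at most twice. It is positive and vanishes at zero and infinity. Hence it strictly increases and then strictly decreases.

The sign of $\tau'$ is that of $1-\phi-(1-r)\phi'$. This function is positive at both ends of $[0,1]$, and its derivative is $-(1-r)\phi''$. It is therefore negative on at most one interval, with zeros only at the ends of that interval. The interval is nonempty, because $\tau(0)=0$ and $\beta>\beta_d$ makes $\tau$ negative somewhere. ∎

For $\beta>\beta_d$, it follows that $q_+$ is smooth on $[0,1]$, with $q_+(0)>r_2$, and that $s_t$ has no local maxima other than $q_\pm(t)$. Differentiating along the two branches and using $s_1(1)=0$, we obtain

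$$
s_t^+=\int_t^1\eta(q_+(x))\,dx,\qquad s_t(q_-(t))=s_0(0)-\int_0^t\eta(q_-(x))\,dx, \tag{8}
$$

the latter for $t\le\tau(r_1)$. On that range, $s_t(q_-(t))-s_t^+$ decreases strictly. It is positive at zero if $\beta<\beta_c$, and it is negative at $\tau(r_1)$ by Eq. (7). Its zero is $v_*$. The unique maximizer of $s_t$ is $q_-(t)$ for $t<v_*$ and $q_+(t)$ for $t>v_*$. This proves the stated properties of $\Sigma$.

We now recall two tools. The first is the *planted law*, in which $\sigma$ is uniform and $J_e$ equals $\gamma\chi_e(\sigma)$ plus independent standard Gaussian noise. The conditional law of $\sigma$ given $J$ is again $G$. Chen proved that, for $p\ge3$ and $\beta<\beta_c$, the planted and original laws of $J$ are at total variation distance $o(1)$ [18]. (His tensor also has entries with repeated indices. Discarding them can only lower the distance.) It therefore suffices to prove Theorems 1 and 2 under the planted law, which we use from now on.

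The second tool is the pinning lemma [19]. Draw independent uniform sites, with their number uniform on $\{0,\dots,u-1\}$, and call the resulting public set $U$. Let $\mathcal H$ be any information such that $U$ is independent of $(\sigma,\mathcal H)$, and let $\nu$ be the law of $\sigma$ given $\mathcal H$ and $\sigma_U$. Then

$$
\mathbb E\operatorname{Var}_{\nu\otimes\nu}(R)\le3/\sqrt u . \tag{9}
$$

To see this, note that the chain rule bounds the average conditional information between two random spins by $(\ln2)/u$. Pinsker's inequality then bounds their average absolute covariance by $\sqrt{2(\ln 2)/u}$. The variance of $R$ is at most twice this average.

Our central estimate says that a common label cannot predict a spin better than the largest solution of Eq. (4) allows.

**Proposition 2.** *Consider the planted law with $p\ge2$ and any $\beta>0$. Let $|T|/N\to t<1$ and $i\notin T$. Let $K$ be common given $T$, with sets $A_1,\dots,A_L$.*

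*(a) With $\mu=\mathbb E[\sigma\mid K,\sigma_T,J]$, we have*

$$
\liminf S(\sigma_i\mid K,\sigma_T,J)\ge\eta(q_+(t)),\qquad \limsup\mathbb E R(\mu,\mu)\le q_+(t).
$$

*(b) Suppose that the overlap of $\sigma$ with a replica given $(\sigma_{A_1\cup T},J)$ converges in probability to a constant $q$. Then (a) holds with $q_+(t)$ replaced by the largest solution of Eq. (4) that does not exceed $q$.*

*(c) If $V$ is a public set of $\lfloor\ln N\rfloor$ independent uniform sites, then $\limsup S(\sigma_i\mid\sigma_{T\cup V},J)\le\eta(q_-(t))$.*

*Proof.* The cavity method does not apply directly to $K$, because $K$ depends on the couplings of spin $i$. We will replace $K$ by a more informative observation that is generated without those couplings.

*Two chains.* Split $J=(J^\circ,J^i)$, where $J^i$ consists of the couplings that contain $i$. Let $G^\circ$ be the Gibbs measure without them. Update $j$ resamples a configuration from $G$ given its restriction to $A_j\cup T$. A sweep performs the updates $1,\dots,L,L,\dots,1$.

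Let $\sigma^{(m)}$ be the result of $m\ge1$ sweeps started at $\sigma$. Define $\rho^{(m)}$ in the same way, with $G^\circ$ in place of $G$. Take $U$ as in Eq. (9), independent of both chains, and set

$$
\mathcal F_m=(J,U,\sigma_{T\cup U},\sigma^{(m)}),\qquad \mathcal F_m^\circ=(J,U,\sigma_{T\cup U},\rho^{(m)}).
$$

Both observations contain all of $J$.

Let $\mathbb P^\circ$ be the law in which $J^i$ is replaced by pure noise. Under $\mathbb P^\circ$, the second chain is stationary. The planted law of $(J,\sigma)$ has density

$$
\Lambda(\sigma)=e^{\sigma_iy(\sigma)-v/2},\qquad y(\sigma)=\gamma\sum_{e\ni i}J_e\chi_{e\setminus i}(\sigma),
$$

with respect to $\mathbb P^\circ$. Under $\mathbb P^\circ$, the field $y$ is Gaussian with covariance $\xi'(R)+O(1/N)$, and $v\le\xi'(1)$ denotes its variance.

Now let $\sigma'$ result from update $j$, made with $G$ under the planted law and with $G^\circ$ under $\mathbb P^\circ$. The density between the two laws of $(J,\sigma,\sigma')$ is

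$$
\Lambda(\sigma)\Lambda(\sigma')/G^\circ(\Lambda\mid\sigma_{A_j\cup T}).
$$

By the Hölder and Jensen inequalities, each positive or negative moment of this density is bounded uniformly in $N$.

Let $D$ be a $J$-dependent pseudometric on configurations, bounded by one. Write $\Omega$ and $\Omega^\circ$ for the maximum over $j$ of the mean of $D(\sigma,\sigma')$ under the two laws. The Cauchy–Schwarz inequality and stationarity give

$$
\begin{gathered}
\Omega\le c\sqrt{\Omega^\circ},\qquad \Omega^\circ\le c\sqrt\Omega,\\
\mathbb ED(\sigma,\sigma^{(m)})\le2Lm\,\Omega,\qquad \mathbb ED(\sigma,\rho^{(m)})\le c\sqrt{2Lm\,\Omega^\circ},
\end{gathered}\tag{10}
$$

where $c$ depends only on $p$ and $\beta$. For the last bound, note that the planted law of the whole second chain has density $\Lambda(\sigma)$ with respect to $\mathbb P^\circ$. Thus a quantity that changes slowly under either chain changes slowly under both.

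Apply this to $D=\mathbf 1\{K(\sigma)\ne K(\sigma')\}$. Recoverability gives $\Omega\to0$. For fixed $m$, the label $K$ therefore agrees whp with a function of $\mathcal F_m$, and also with a function of $\mathcal F_m^\circ$.

*The two observations are asymptotically equally informative.* We claim that for all $m,u$ and $\epsilon>0$, and all sufficiently large $m'$,

$$
\mathbb E\big(\mathbb E[F\mid\mathcal F_{m'}]\big)^2\le\mathbb E\big(\mathbb E[F\mid\mathcal F^\circ_m]\big)^2+\epsilon . \tag{11}
$$

The bound is uniform in $N$, $i$ and functions $F(\sigma)$ with $|F|\le1$. It also holds with the two chains exchanged.

Let $E_j$ be the orthogonal projection in $L^2(G)$ associated with update $j$. The sweep operator is $P=E_1\cdots E_LE_L\cdots E_1$, so $0\le P\le1$. If $|g|\le1$ and $f=P^{m'}g$, the spectral theorem gives $\langle f,(1-P)f\rangle\le1/(2m')$. With $f_j=E_j\cdots E_1f$, this inner product equals $\sum_j\|f_{j-1}-f_j\|^2$. Hence

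$$
\|f-E_jf\|\le\|f-f_j\|\le\sqrt{L/(2m')}.
$$

Equation (10), with $D=|f(\sigma)-f(\sigma')|/2$, shows that $\mathbb E|f(\sigma)-f(\rho^{(m)})|\to0$ as $m'\to\infty$. The convergence is uniform, even if $g$ depends on $J$.

Fix $U$ and write $\mathbb E[F\mid\mathcal F_{m'}]=g_{\sigma_U}(\sigma^{(m')})$, suppressing the dependence on $J$. Put $f^x=P^{m'}g_x$ for each of the at most $2^u$ values $x$ of $\sigma_U$. By Jensen's inequality, the left side of Eq. (11) satisfies

$$
\mathbb E\big[2Fg_{\sigma_U}(\sigma^{(m')})-g_{\sigma_U}(\sigma^{(m')})^2\big]\le\mathbb E\big[2Ff^{\sigma_U}(\sigma)-f^{\sigma_U}(\sigma)^2\big].
$$

Replacing the argument $\sigma$ by $\rho^{(m)}$ costs at most $4\sum_x\mathbb E|f^x(\sigma)-f^x(\rho^{(m)})|$, which tends to zero. After the replacement, the function is $\mathcal F_m^\circ$-measurable. Among such functions $f$, the maximum of $\mathbb E[2Ff-f^2]$ is $\mathbb E(\mathbb E[F\mid\mathcal F_m^\circ])^2$. This proves Eq. (11). For the exchanged inequality, use the sweep operator of $G^\circ$ and the other half of Eq. (10).

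*The cavity computation.* Let $\nu$ be the law of $\sigma$ given $(J^\circ,U,\sigma_{T\cup U},\rho^{(m)})$, and put $Q_i=R(\nu(\sigma),\nu(\sigma))$. By Eq. (9), the overlap under $\nu\otimes\nu$ concentrates at $Q_i$.

Some $A_j$ omits $i$, so a sweep with $G^\circ$ erases $\sigma_i$. Unless $i\in U$, which has probability at most $u/N$, this spin is therefore uniform and independent of the others under $\nu$. Revealing $J^i$ changes $\nu$ to $\nu\Lambda/\nu(\Lambda)$. The conditional density of $J^i$ with respect to pure noise is $\nu(\Lambda)=e^{-v/2}\nu(\cosh y)\ge e^{-v/2}$.

Put $\lambda=\xi'(Q_i)$ and $\bar y=\nu(y)$. Under pure noise, $\bar y$ is Gaussian with variance close to $\lambda$, and

$$
\nu(e^{\pm y})-e^{\pm\bar y+(v-\lambda)/2}
$$

is small in $L^2$. Indeed, both second moments and the cross moment tend to $e^{v+\lambda}$ as the overlap concentrates. So the new mean of $\sigma_i$ is approximately $\tanh\bar y$, and the density is approximately $e^{-\lambda/2}\cosh\bar y$. Under this density, $\bar y$ has the law of $\pm(\lambda+z\sqrt\lambda)$.

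For a replica $\sigma'$ given $\mathcal F_m^\circ$ and each integer $\ell\ge0$, we obtain

$$
\mathbb ER^\ell\simeq\mathbb EQ_i^\ell,\qquad \mathbb E[\sigma_i\sigma_i'R^\ell]\simeq\mathbb E[\phi(Q_i)Q_i^\ell],\qquad S(\sigma_i\mid\mathcal F_m^\circ)\simeq\mathbb E\eta(Q_i). \tag{12}
$$

The errors vanish as $N\to\infty$ and then $u\to\infty$, uniformly in $i$ and $m$. To justify this, first replace $R^\ell$ by $Q_i^\ell$. The lower bound on $\nu(\Lambda)$ makes the cost $O(\mathbb E\,\nu^{\otimes2}|R-Q_i|)$. What remains are expectations of continuous functions of $\nu(e^{y})$ and $\nu(e^{-y})$ with at most linear growth, for which the $L^2$ approximation suffices.

*The fixed-point equation.* Take the limits $N\to\infty$, $m\to\infty$ and $u\to\infty$, in that order, along free ultrafilters. The first ultrafilter is arbitrary, so the resulting bounds control the ordinary lower and upper limits.

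For replicas given any information $\mathcal F$, the moment $\mathbb ER^\ell$ is the average of $\mathbb E(\mathbb E[F\mid\mathcal F])^2$ over products $F$ of $\ell$ independently and uniformly chosen spins. Multiplying $F$ by $\sigma_i$ gives $\mathbb E[\sigma_i\sigma'_iR^\ell]$. By Eq. (11) and its exchanged form, each of these quantities has the same limit for $\mathcal F_m$ as for $\mathcal F_m^\circ$. This remains true after averaging over $i\notin T$.

The observation $\mathcal F_m$ does not depend on $i$. By Eq. (12), the law of $Q_i$ thus has a limit, that of a variable $Q\in[0,1]$, which is the same for every choice or average of sites $i\notin T$. For replicas given $\mathcal F_m$, expand one factor of $R^{\ell+1}$ as a sum over sites. Since $\sigma_i\sigma_i'=1$ on $T$, we get

$$
\mathbb EQ^{\ell+1}=t\,\mathbb EQ^\ell+(1-t)\,\mathbb E[\phi(Q)Q^\ell]\qquad(\ell\ge0).
$$

Polynomials are dense in $C[0,1]$, so $Q$ solves Eq. (4) almost surely.

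Both observations determine $K$ whp. The conditional entropy of a bit and its mean squared conditional expectation are uniformly continuous in total variation. The two limits in (a) are therefore at least $\mathbb E\eta(Q)$ and at most $\mathbb EQ$, respectively. This proves (a).

For (b), the first update makes $\mathcal F_m$ no more informative about $\sigma$ than $(J,U,\sigma_{A_1\cup T\cup U})$. Replicas given the latter still have overlap tending to $q$. To see this, note that conditioning on $\sigma_U$ multiplies the density of the pair by at most $1/\theta$, outside an event of probability $2^u\theta$, for any $\theta>0$. Hence $\mathbb EQ^\ell\le q^\ell$ for all $\ell$, and $Q\le q$ almost surely.

For (c), take $L=1$ and $A_1=\emptyset$. Then $\rho^{(m)}$ adds nothing to $(J,U,\sigma_{T\cup U})$, and we may arrange that $U\subset V$. The limit in (c) is at most $\mathbb E\eta(Q)\le\eta(q_-(t))$. ∎

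We can now reveal the spins one at a time. A label that is common given $T$ is also common given any larger set. The chain rule, Fatou's lemma and Proposition 2 thus give

$$
S(\sigma\mid K,\sigma_T,J)\ge N\int_t^1\eta(q_+(x))\,dx-o(N), \tag{13}
$$

$$
S(\sigma_T\mid J)\le N\int_0^t\eta(q_-(x))\,dx+o(N). \tag{14}
$$

In the second line, removing the conditioning on $\sigma_V$ costs only $O(\ln N)$.

To complement these bounds, we count the configurations at a given overlap with $\sigma$, following Refs. [7,21]. Write $Z(\Gamma)=\sum_{\sigma'\in\Gamma}e^{H(\sigma')}$ for the weight of a set $\Gamma$. Let $Z_T(\sigma)$ be the weight of the configurations that agree with $\sigma$ on $T$. Let $Z_T(\sigma,r)$ be the part of this weight at overlap $r$. Define

$$
\bar s_t(r)=\begin{cases}s_t(r),&r\ge t,\\ s_t(t)-\xi(t)+\xi(|r|),&|r|\le t,\\ s_t(|r|)-2t\xi'(t),&r<-t,\end{cases} \tag{15}
$$

and let $\Delta_T(\sigma)=\max_r\,[N^{-1}\ln Z_T(\sigma,r)-\xi(1)-\bar s_t(r)]_+$.

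**Lemma 3.** *Under the planted law, with $p\ge2$ and any $\beta>0$, we have $\mathbb E\Delta_T(\sigma)\to0$ whenever $|T|/N\to t<1$.*

*Proof.* By a change of signs, we may take $\sigma=(1,\dots,1)$. At overlap $r$, we then have $H(\sigma')=N\xi(r)+H_0(\sigma')+O(1)$, where $H_0$ is the centered Hamiltonian of Eq. (1). For any fixed real $h$,

$$
Z_T(\sigma,r)\le e^{N[\xi(r)-h(r-t)]+o(N)}\,W_h,\qquad W_h=\sum_{\sigma'_T=\sigma_T}e^{H_0(\sigma')+h\sum_{j\notin T}\sigma'_j}.
$$

The free spins form a mixed spin glass in a field. In terms of their own overlap $x$, its covariance is $N\xi(t+(1-t)x)+o(N)$, and the polynomial has nonnegative coefficients. Guerra's replica-symmetric bound, which Talagrand extended to odd interactions [22], states for this model that

$$
\limsup\frac{\mathbb E\ln W_h}N\le(1-t)\,\mathbb E\ln2\cosh\!\big(h+z\sqrt{\xi'(q)}\big)+\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big] \tag{16}
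$$

for every $q\in[t,1]$.

In the three cases of Eq. (15), choose $(q,h)$ to be $(r,\xi'(r))$, $(t,0)$ and $(|r|,-\xi'(|r|))$. Use $\mathbb E\ln2\cosh Y=\xi'(r)+\eta(r)$. In the middle case, use also that the expectation in Eq. (16) increases with $|h|$. The resulting exponent is at most $\xi(1)+\bar s_t(r)$. By uniform continuity, finitely many pairs $(q,h)$ serve for all $r$ to any given accuracy. Gaussian concentration of $\ln W_h$ completes the proof. ∎

Until Theorems 1 and 2 are proved, we assume $p\ge3$ and $\beta_d<\beta<\beta_c$. The next lemma is a version of the replica formula for spiked tensors [23], with some spins revealed. It follows quickly from the bounds above.

**Lemma 4.** *Let $|T|/N\to t<1$. Then $S(\sigma\mid\sigma_T,J)/N\to\max s_t$, and $N^{-1}\ln Z_T(\sigma)\to\xi(1)+\max s_t$ in probability. If $t\ne v_*$, the overlap with a replica given $(\sigma_T,J)$ converges in probability to the maximizer of $s_t$.*

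*Proof.* We have $S(\sigma\mid\sigma_T,J)=\mathbb E\ln Z_T(\sigma)-\mathbb EH(\sigma)$ and $\mathbb EH(\sigma)=N\xi(1)+O(1)$. Lemma 3 gives the upper bound on the entropy.

Equation (13) with a constant label gives the lower bound $s_t^+$, which suffices for $t\ge v_*$. For $t<v_*$, note that each coupling carries at most $\gamma^2/2$ nats about $\sigma$. Hence $S(\sigma\mid J)\ge N(\ln2-\beta^2/2)=Ns_0(0)$. Subtracting Eq. (14) and using Eq. (8) gives the lower bound $s_t(q_-(t))$.

Gaussian concentration, after the same change of signs, gives the limit of $N^{-1}\ln Z_T$. Finally, the conditional probability of overlap $r$ is $Z_T(\sigma,r)/Z_T(\sigma)$. For $t\neq v_*$, the function $\bar s_t$ is upper semicontinuous and has the same unique maximizer as $s_t$. Lemma 3 now gives the last claim. ∎

We can already prove that no secret exceeds the capacity in Theorem 1. For a common label $K$ and $|B|/N\to b<1$, Lemma 4 and Eqs. (8) and (13) give

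$$
S(K\mid\sigma_B,J)=S(\sigma\mid\sigma_B,J)-S(\sigma\mid K,\sigma_B,J)\le N\Sigma(b)+o(N). \tag{17}
$$

Correctness makes the secret a common label, and secrecy makes the left side $N\kappa-o(N)$. Hence $C\le\Sigma(b)$.

Suppose now that a qualified group $A$ holds a fraction $a<v_*$. By Lemma 4, Proposition 2(b) applies with $A_1=A$, any $T\subset A$, and $q=q_-(a)$. For $t<a$, the only solution of Eq. (4) not exceeding $q_-(a)$ is $q_-(t)$. Revealing the spins of $A$ one at a time gives

$$
S(\sigma_A\mid K,J)\ge N\int_0^a\eta(q_-(t))\,dt-o(N).
$$

Comparison with Eq. (14) shows that $I(K;\sigma_A\mid J)=o(N)$. By Fano's inequality, $S(K\mid J)=o(N)$, and so $C=0$.

We turn to the construction of the secret. We will label $\sigma$ by a few randomly selected configurations near it. For this label to be stable, the neighborhood of $\sigma$ must weigh much more than its boundary. Lemma 3 bounds the boundary from above. To bound the neighborhood from below, we start with all spins pinned and release them in small steps. Each step produces a common label, and Eq. (13) then restores the sharp estimate needed for the next step.

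Put $\epsilon=(q_+(0)-r_2)/6$, $r_0=r_2+\epsilon$ and $d=\lceil1/\epsilon\rceil$. On $[r_2,1]$, the function $\bar s_t$ has the unique maximizer $q_+(t)$, and it is jointly continuous in $t$ and $r$. By compactness, there is $\delta>0$, with $1/\delta$ an integer, such that for all $t\in[0,1]$,

$$
\bar s_t(r)\le s_t^+-4\delta\qquad\text{if }r\ge r_2\text{ and }|r-q_+(t)|\ge\epsilon. \tag{18}
$$

At stage $t$, let $T=\{1,\dots,\lfloor tN\rfloor\}$. Call a coupling-dependent set of configurations $\mathcal X$ *typical* if $\sigma\in\mathcal X$ whp. Define

$$
\Gamma_t(\sigma,\mathcal X)=\{c\in\mathcal X:\ c_T=\sigma_T,\ R(\sigma,c)\ge r_0\}.
$$

The estimate that we propagate is that, for every typical $\mathcal X$,

$$
N^{-1}\ln Z(\Gamma_t(\sigma,\mathcal X))\ge\xi(1)+s_t^+-o(1)\quad\text{whp}. \tag{19}
$$

It holds at $t=1$, because $s_1^+=0$ and $H(\sigma)/N\to\xi(1)$.

**Lemma 5.** *Let $0\le t\le1-\delta$. If Eq. (19) holds at $t+\delta$, then it holds at $t$.*

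*Proof.* The set $\mathcal X_t=\{c:\Delta_T(c)\le\delta\}$ is typical by Lemma 3. Put $\Gamma(\sigma)=\Gamma_t(\sigma,\mathcal X_t)$ and $q=q_+(t)$. The set $\Gamma(\sigma)$ contains $\Gamma_{t+\delta}(\sigma,\mathcal X_t)$, and $s_{t+\delta}^+\ge s_t^+-\delta\ln2$ by Eq. (8). So whp $\sigma\in\mathcal X_t$ and $Z(\Gamma(\sigma))\ge e^{N[\xi(1)+s_t^+-\delta]}$. On this event, Eq. (18) gives, for every $c\in\mathcal X_t$,

$$
\sum_{r\ge r_2,\ |r-q|\ge\epsilon}Z_T(c,r)\le(N+1)e^{-2\delta N}\,Z(\Gamma(\sigma)). \tag{20}
$$

We select neighbors by a weighted form of min-wise hashing [24]. Take public independent unit exponentials $X_{j,c}$, for $1\le j\le d$ and all configurations $c$. Let $c_j(\sigma)$ minimize $X_{j,c}e^{-H(c)}$ over $\Gamma(\sigma)$, with a fixed default if this set is empty. Define

$$
K=(c_1(\sigma),\dots,c_d(\sigma)).
$$

Averaged over the exponentials, the $c_j(\sigma)$ are independent samples from $G$ restricted to $\Gamma(\sigma)$. The probability that $c_j(\sigma)\ne c_j(\sigma')$ is at most $Z(\Gamma(\sigma)\triangle\Gamma(\sigma'))/Z(\Gamma(\sigma))$.

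First, $K$ is common given $T$. Divide the sites into a fixed number of blocks, each of size at most $\epsilon N/2$. Resample the unpinned spins of one block to obtain $\sigma'$. All overlaps change by at most $\epsilon$. Every point of $\Gamma(\sigma)\triangle\Gamma(\sigma')$ therefore has overlap with $\sigma$ in $[r_2,r_2+2\epsilon]$. By Eq. (20), $K(\sigma')=K(\sigma)$ whp. So $K$ is recoverable from $T$ together with the complement of any one block.

Second, $K$ locates $\sigma$. Apply Eq. (20) with $c=\sigma$ and with $c=c_j$. This gives, whp,

$$
R(\sigma,c_j)\ge q-\epsilon,\qquad R(c_j,c_{j'})\le q+\epsilon\quad(j\ne j'). \tag{21}
$$

The average $\bar c$ of the $c_j$ then satisfies $R(\sigma,\bar c)\ge q-\epsilon$ and $R(\bar c,\bar c)\le q+2\epsilon$. Let $\mu$ be the conditional mean of $\sigma$ given any information that includes $K$. Then $R(\mu,\bar c)\ge q-\epsilon-o(1)$ whp. By the Cauchy–Schwarz inequality, whp,

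$$
R(\mu,\mu)\ge\frac{(q-\epsilon)^2}{q+2\epsilon}-o(1)\ge q-4\epsilon-o(1)\ge r_0+\epsilon-o(1).
$$

Now take $U$ as in Eq. (9), with $u=\lfloor\ln N\rfloor$. For any set $B$, we conclude that

$$
R(\sigma,\sigma')\ge r_0\ \text{ whp, for a replica $\sigma'$ given }(K,\sigma_{B\cup U},J). \tag{22}
$$

Finally, take such a replica with $B=T$. By Eqs. (8) and (13),

$$
S(\sigma'\mid\sigma,J)\ge S(\sigma\mid K,\sigma_{T\cup U},J)\ge Ns_t^+-o(N).
$$

Let $\mathcal X$ be any typical set. The pair $(\sigma',J)$ has the planted law, so the event $\mathcal E=\{\sigma'\in\Gamma_t(\sigma,\mathcal X)\}$ holds whp. The Gibbs variational inequality, applied on $\mathcal E$ and on its complement, yields

$$
S(\sigma'\mid\sigma,J)+\mathbb EH(\sigma')\le\ln2+\mathbb E\big[\mathbf 1_{\mathcal E}\ln Z(\Gamma_t(\sigma,\mathcal X))\big]+\mathbb E\big[\mathbf 1_{\mathcal E^c}\ln Z\big].
$$

The last term is $o(N)$, since $\mathbb E(\ln Z)^2=O(N^2)$. Thus the deficit $\Theta=\xi(1)+s_t^+-N^{-1}\ln Z(\Gamma_t(\sigma,\mathcal X))$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}\Theta]\le o(1)$. On the other hand, $\Theta\ge-\Delta_T(\sigma)-N^{-1}\ln(N+1)$. By Lemma 3, $\mathbb E[\mathbf 1_{\mathcal E}\Theta_+]\to0$, which is Eq. (19). ∎

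After $1/\delta$ steps we reach $t=0$. Let $K_*$ be the label constructed at this last step. It is common and satisfies Eqs. (21) and (22), with $q=q_+(0)$. It remains to check that large groups can read it and small groups cannot.

For correctness, let $|A|/N\to a>v_*$. Passing to a subset, we may assume $a<1$. Put $\mu=\mathbb E[\sigma\mid\sigma_A,J]$ and $\mu'=\mathbb E[\sigma\mid K_*,\sigma_A,J]$. Lemma 4 gives $\mathbb ER(\mu,\mu)\to q_+(a)$, while Proposition 2(a) gives $\limsup\mathbb ER(\mu',\mu')\le q_+(a)$. By orthogonality, $\mathbb E\|\mu'-\mu\|^2=o(N)$. Equation (21) then implies, whp,

$$
R(c_j,\mu)=R(c_j,\mu')+o(1)\ge q_+(0)-\epsilon-o(1).
$$

Let $\sigma'$ be a replica given $(\sigma_A,J)$, with conditional covariance matrix $\mathsf C$. The quantity $\operatorname{tr}\mathsf C^2/N^2$ is at most the conditional variance of the overlap, whose mean tends to zero by Lemma 4. Since $\sigma'$ is conditionally independent of $c_j(\sigma)$, we get $R(c_j(\sigma),\sigma')=R(c_j(\sigma),\mu)+o(1)$ whp.

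It follows that $c_j(\sigma)\in\Gamma(\sigma')$ whp. By symmetry, $c_j(\sigma')\in\Gamma(\sigma)$ whp. Each minimizer belongs to the set over which the other was selected, so they coincide. Thus $K_*(\sigma')=K_*(\sigma)$ whp. The group $A$ reads the label by completing its spins to an equilibrium configuration and evaluating $K_*$.

For secrecy, let $|B|/N\to b<1$. Let $\mathcal C$ be the set of configurations that agree with $\sigma$ on $B$ and have the same label. Let $\mathcal C'\subset\mathcal C$ consist of those that also agree with $\sigma$ on the set $U$ of Eq. (22). Then $Z(\mathcal C')\ge Z(\mathcal C)/N$, except with probability at most $2^{\ln N}/N=o(1)$.

By Eq. (22), whp at least half of the weight of $\mathcal C'$ lies at overlap $r_0$ or more with $\sigma$. Lemma 3 therefore gives $Z(\mathcal C)\le e^{N[\xi(1)+s_b^++o(1)]}$ whp. Dividing by $Z_B(\sigma)$ and using Lemma 4, we bound the conditional probability of the true label:

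$$
G\big(K_*=K_*(\sigma)\,\big|\,\sigma_B\big)\le e^{-N[\Sigma(b)-o(1)]}\quad\text{whp}. \tag{23}
$$

Together with Eq. (17), this proves part 2 of Theorem 2. For part 3, note that a pair of common labels is common: use all unions of one set from each of the two families. Equation (17) with $B=\emptyset$ gives $S(K,K_*\mid J)\le N\Sigma(0)+o(N)$. Subtracting $S(K_*\mid J)=N\Sigma(0)+o(N)$ completes the proof of Theorem 2. ∎

To obtain the secret, apply a public uniformly random function to $K_*$, with $\lceil e^{N\kappa}\rceil$ outputs. The leftover hash lemma [25] says the following. If the conditional probability of the true label is at most $e^{-N\kappa'}$ outside an event of probability $\theta$, then the secrecy error is at most $\theta+\frac12(\lceil e^{N\kappa}\rceil e^{-N\kappa'})^{1/2}$. Choose $0<\kappa<\kappa'<\Sigma(b)$. Since $\Sigma$ is nonincreasing, Eq. (23) gives secrecy against every forbidden group. When $a>v_*$, correctness is inherited from $K_*$. This completes the proof of Theorem 1. ∎

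The same upper bound proves Theorem 3. The integral representation in Lemma 1 shows that $M$ is log-convex, with $M(0)=-M'(0)=1$. Hence $\phi'\le\xi''(1-\phi)$. Under the hypothesis of the theorem, this gives $\tau'>0$ everywhere. So $q_+$ is smooth, $q_+(0)=0$, and $\int_0^1\eta(q_+(t))\,dt=s_0(0)=\max s_0$. Equation (13) and Lemma 3 now give $S(K\mid J)=o(N)$ for every common label under the planted law.

It remains to return to the original law. For $p\ge3$, the hypothesis is open in $\beta$, so $\beta<\beta_c$ and Chen's theorem applies. For $p=2$ and $\beta^2<1/2$, the likelihood ratio $Z/\mathbb EZ$ converges to a lognormal variable of mean one [26]. The two laws are then mutually contiguous, by Le Cam's first lemma. In either case, a scheme whose errors vanish under the original law also has vanishing errors under the planted law. Thus $C=0$. The explicit range for $p\ge3$ follows from $\max_r(1-r)\xi''(r)\le\beta^2p/2$. ∎

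For $n$ equal shares, $1\le k<n$ and $k/n\ne v_*$, Theorem 1 becomes

$$
C_{k,n}=\begin{cases}\Sigma\big(\tfrac{k-1}n\big)>0,&\text{if }\tfrac{k-1}n<v_*<\tfrac kn,\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{24}
$$

The temperature thus selects the threshold. The $k$th share must be the one that carries the system across the pinning transition.

We recover the REM by fixing $0<\beta<\sqrt{2\ln2}$ and letting $p\to\infty$. At $r=1-1/p$, we have $1-\phi(r)\le e^{-\beta^2p/(2e)}<1/p$ for large $p$. Hence $\beta>\beta_d$ and $q_+(t)\ge1-1/p$, and Eq. (8) gives $s_t^+\to0$. For fixed $r<1$, we have $\phi(r)\to0$. So $q_-(t)\to t$ and $s_t(q_-(t))\to(1-t)\ln2-\beta^2/2$ for $t<1$. Applying this at $t=0$ to a slightly larger $\beta$ shows that $\beta<\beta_c$ for large $p$. Therefore

$$
\Sigma(t)\to\big[(1-t)\ln2-\beta^2/2\big]_+,\qquad v_*\to1-\frac{\beta^2}{2\ln2}.
$$

The limiting fraction is the reconstruction threshold of Ref. [3]. If we choose $\beta$ so that it lies just below $k/n$, then $C_{k,n}$ is arbitrarily close to $(\ln2)/n$ for large $p$. This is the size of one share, which no threshold scheme can exceed. Every threshold scheme with $k<n$ is thus realized, with nearly optimal shares, at a finite interaction order.

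In summary, for $p\ge3$ and $\beta_d<\beta<\beta_c$, the $p$-spin glass shares a secret, and the optimal length is its pinned configurational entropy. Up to $o(N)$ nats, the label $K_*$ contains everything that can be recovered after the loss of any one of a fixed collection of blocks covering the system. Our results are information-theoretic, and they give neither efficient algorithms nor rates of convergence. We have not determined the capacity at $a=v_*$, for $\beta\ge\beta_c$, or between the range of Theorem 3 and $\beta_d$. We expect it to vanish for all $\beta<\beta_d$, which would make the dynamical transition exactly the onset of extensive common information.

---

**References**

[1] A. Shamir, How to share a secret, Commun. ACM **22**, 612 (1979).

[2] G. R. Blakley, Safeguarding cryptographic keys, AFIPS Conf. Proc. **48**, 313 (1979).

[3] V. Ngampruetikorn and D. J. Schwab, Random-energy secret sharing via extreme synergy, arXiv:2309.14047.

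[4] B. Derrida, Random-energy model: An exactly solvable model of disordered systems, Phys. Rev. B **24**, 2613 (1981).

[5] T. R. Kirkpatrick and D. Thirumalai, $p$-spin-interaction spin-glass models: Connections with the structural glass problem, Phys. Rev. B **36**, 5388 (1987).

[6] R. Monasson, Structural glass transition and the entropy of the metastable states, Phys. Rev. Lett. **75**, 2847 (1995).

[7] S. Franz and G. Parisi, Recipes for metastable states in spin glasses, J. Phys. I France **5**, 1401 (1995).

[8] C. Cammarota and G. Biroli, Ideal glass transitions by random pinning, Proc. Natl. Acad. Sci. USA **109**, 8850 (2012); see also arXiv:1210.8399.

[9] A. El Alaoui, A. Montanari, and M. Sellke, Shattering in pure spherical spin glasses, arXiv:2307.04659.

[10] D. Gamarnik, A. Jagannath, and E. C. Kızıldağ, Shattering in the Ising pure $p$-spin model, arXiv:2307.07461.

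[11] A. El Alaoui, Near-optimal shattering in the Ising pure $p$-spin and rarity of stable local optima, arXiv:2412.03511.

[12] P. Gács and J. Körner, Common information is far less than mutual information, Probl. Control Inf. Theory **2**, 149 (1973).

[13] D. Miller and R. A. Chou, Secret sharing with additive access structures from correlated random variables, arXiv:2601.09640.

[14] C. Méasson, A. Montanari, and R. Urbanke, Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding, IEEE Trans. Inf. Theory **54**, 5277 (2008).

[15] M. Mézard and A. Montanari, Reconstruction on trees and spin glass transition, J. Stat. Phys. **124**, 1317 (2006).

[16] D. Guo, S. Shamai, and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[17] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II* (Springer, 1976), Part V, Chap. 1.

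[18] W.-K. Chen, Phase transition in the spiked random tensor with Rademacher prior, Ann. Statist. **47**, 2734 (2019).

[19] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, in Proc. SODA (2012).

[20] The comparison in Eq. (10) is in the spirit of the perturbation principle of R. Holley and D. Stroock, J. Stat. Phys. **46**, 1159 (1987).

[21] A. El Alaoui and F. Krzakala, Estimation in the spiked Wigner model: A short proof of the replica formula, in Proc. IEEE ISIT (2018).

[22] F. Guerra, Commun. Math. Phys. **233**, 1 (2003); M. Talagrand, On Guerra's broken replica-symmetry bound, C. R. Math. **337**, 477 (2003); see also D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013), Chap. 3.

[23] T. Lesieur, L. Miolane, M.Lelarge, F. Krzakala, and L. Zdeborová, Statistical and computational phase transitions in spiked tensor estimation, in Proc. IEEE ISIT (2017).

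[24] A. Z. Broder, On the resemblance and containment of documents, in Proc. Compression and Complexity of Sequences (1997).

[25] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, A pseudorandom generator from any one-way function, SIAM J. Comput. **28**, 1364 (1999).

[26] M. Aizenman, J. L. Lebowitz, and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, Commun. Math. Phys. **112**, 3 (1987).
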